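# A nonparametric g-null paradox and a square root law for the memory of the g-formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over long horizons, Robins' g-formula is usually computed by regressing each covariate on the last $k$ periods and simulating forward. We show that this creates a dose response where none exists, even with unlimited data, unrestricted regressions, and doses that depend only on the current covariate. Suppose that subjects differ by an unobserved, continuously distributed frailty. After $T$ periods, the recent histories of simulated subjects are indistinguishable from those of real subjects drawn from a different population. The frailty density of that population solves an explicit Fokker–Planck equation at time $T/k^2$, with a drift caused by treatment-confounder feedback. Apart from a degenerate case, which we characterize, the lagged g-formula therefore respects the null up to horizon $T$ if and only if $k/\sqrt T\to\infty$. Past this threshold, the spurious effect settles at a value that does not depend on $k$. Integrating out old covariates, instead of dropping them, reduces the required memory to $O(\log T)$.

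## 1 Introduction

This paper concerns treatments that are sustained for many periods. Covariates $X_0,\dots,X_T$ alternate with doses $D_0,\dots,D_{T-1}$, and an outcome $Y$ follows. The dose response $\theta_T(d)$ is the mean outcome if every dose were set to $d$. Doses change later covariates, and covariates guide later doses. The g-formula of Robins (1986) handles this feedback by modelling each covariate given the past and simulating forward.

A method should at least report no effect when there is none. Consider a drug that moves a biomarker but does nothing for survival, while an unrecorded frailty influences both. Robins and Wasserman (1997) showed that standard parametric models cannot be correct in this situation, so that the parametric g-formula rejects a true null in large samples. This is the g-null paradox. It is attributed to rigid functional forms, and the usual advice is to use flexible regressions. Singh, Xu and Gretton (2021) provide a fully nonparametric g-formula for continuous doses, and they discuss how to choose its kernels so that a dose can have no effect.

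Flexibility leaves one restriction in place. When $T$ is large, regression on the entire history is impractical, so the analyst keeps only the last $k$ periods. Singh, Xu and Gretton offer a Markov simplification for this purpose, and lags are standard in g-formula software (McGrath et al., 2020). The restriction looks mild, because its cost in one step prediction vanishes as $k$ grows. We ask how large $k$ must be for the causal conclusion to be right, and what the g-formula reports when $k$ is too small.

We answer both questions for nonlinear dynamics with general covariates and a finite dimensional frailty. All results are at the population level, so they apply to every consistent regression method.

First, we find the limit of the lagged g-formula (Theorem 4.2). A simulated subject has an apparent frailty, which can be read from its recent history. The distribution of this frailty drifts on the time scale $k^2$. The simulation thus returns the correct dose response of the wrong population, and that population depends on the dose.

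Second, we obtain a sharp threshold (Corollary 4.1). Memory $k\gg\sqrt T$ is always sufficient, and it is necessary unless the drift is degenerate. For a scalar frailty, the long run error is an explicit exponential tilt of the population. In a linear Gaussian model, the long run error is exactly the same for every $k$, and it can be infinite (Proposition 6.2).

Third, we give a repair (Theorem 5.1). It adds one regression on simulated data and uses only $O(\log T)$ lags.

## 2 Related work

The paradox originates with Robins (1986) and Robins and Wasserman (1997). McGrath, Young and Hernán (2022) study its size in examples and recommend richer models. Shpitser (2013) gives similar advice for mediation. Evans and Didelez (2024) avoid the paradox by reparametrization. In these works the difficulty comes from a parametric family. Here every conditional distribution in the formula is exact. Our results do not conflict with those of Singh, Xu and Gretton (2021), whose Markov formula assumes the Markov property. We describe what such formulas compute when a frailty breaks that property.

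Short windows are known to suffice for several other purposes. Sharan et al. (2018) bound their average prediction loss. Kara and Yüksel (2022) and Golowich, Moitra and Rohatgi (2023) justify them for partially observed control when the filter forgets its initial condition. Hu and Wager (2023) evaluate policies from partial histories when the hidden state mixes. A continuous frailty never mixes, and its posterior concentrates only at a polynomial rate. The delusions described by Ortega et al. (2021) require actions that depend on the hidden variable, whereas our results hold under randomization.

Two earlier ideas underlie the mechanism. One is the initial conditions problem of dynamic panels (Heckman, 1981): the first observation in a record is informative about a subject's unobserved type. See also Pesaran and Smith (1995) on long run effects in heterogeneous linear panels. The other is that repeatedly sampling data from a posterior predictive law preserves the prior and can resemble genetic drift (Griffiths and Kalish, 2007; Reali and Griffiths, 2010). Our proof uses the perturbed test function method (Papanicolaou, Stroock and Varadhan, 1977), with a perturbation modelled on Le Cam's one step estimator. To our knowledge, the limit equation and the square root law are new.

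## 3 Model assumptions

Covariates take values in a Polish space with a reference probability measure $\lambda$. Doses take values in an interval or a finite set. We write $x_{s:t}=(x_s,\dots,x_t)$, and $\nabla$ denotes the gradient in the frailty $u$.

**Assumption 3.1 (Latent frailty).** An unobserved variable $U$ has density $\nu$ on $\mathcal U\subset\mathbb R^r$. Given $U=u$ and the past,

1. $D_t$ has a positive density $\pi(\cdot\mid X_t)$;
2. $X_{t+1}$ has density $p_u(\cdot\mid X_t,D_t)$ with respect to $\lambda$;
3. $Y$ equals $f(u,X_T)$ plus independent noise with mean zero.

Given $U=u$, the initial covariate has the stationary density $\mu_u$ of the observed chain. An intervention replaces the dose rule and leaves everything else unchanged.

Sequential exchangeability and positivity hold, and $X_t$ alone suffices to adjust for $D_t$. We call the outcome *null* if $f$ depends only on $u$. In that case no dose affects the outcome of any subject.

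Fix a dose $d$ and abbreviate $p_u(x'\mid x)=p_u(x'\mid x,d)$. Let $\sigma_u$ be the stationary density of this kernel. Let $\mu_u^s$ be the density of $X_s$ under the intervention given $U=u$, so that $\mu_u^0=\mu_u$. Define

$$
I(u)=\iint \nabla\log p_u(x'\mid x)\,\nabla\log p_u(x'\mid x)^\top\,\sigma_u(x)p_u(x'\mid x)\,d\lambda(x)\,d\lambda(x'),
$$

$$
b(u)=\int \nabla\log\mu_u(x)\,\sigma_u(x)\,d\lambda(x).
$$

**Assumption 3.2 (Regularity).**

1. $\mathcal U$ is compact and convex, with nonempty interior and smooth boundary. The density $\nu$ is smooth and positive on $\mathcal U$.
2. $\log p_u(x'\mid x,d')$ is continuous in $d'$ and smooth in $u$. It and each of its $u$-derivatives are bounded uniformly in all arguments.
3. $f$ is bounded, and Lipschitz in $u$ uniformly in $x$.
4. The map $u\mapsto p_u\in L^2(\lambda\otimes\lambda)$ is injective, and $I(u)$ is positive definite on $\mathcal U$.

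The last condition says that a long record under dose $d$ reveals the frailty. No functional form is imposed on the dependence on covariates or doses. Below, $C$ denotes constants that depend only on the model and on $d$.

**Remark 3.1 (The feedback score).** The vector $b(u)$ is the observational score for the frailty, averaged under the intervention. It vanishes if the dose leaves the covariate law unchanged, so that $\sigma_u=\mu_u$. It also vanishes if the covariate is unrelated to the frailty, so that $\nabla\mu_u=0$. Thus $b$ combines the two links that produce the classical paradox.

## 4 Dose response curves with finite memory

### 4.1 Robins' g-formula with a sliding window

**Definition 4.1 (Lagged g-formula).** Draw $\tilde X_0$ from the observed law of $X_0$. Then draw each $\tilde X_{t+1}$ from the observed law of $X_{t+1}$ given $X_{t-k:t}=\tilde X_{t-k:t}$ and $D_{t-k}=\dots=D_t=d$. Set

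$$
\theta_{k,T}(d)=E\{\gamma(\tilde X_{T-k:T})\},\qquad
\gamma(w)=E(Y\mid X_{T-k:T}=w,\ D_{T-k}=\dots=D_{T-1}=d).
$$

Negative indices are omitted, and we use the versions that are continuous in the doses.

For $k\ge T$ this is the usual g-formula, and $\theta_{k,T}=\theta_T$. To describe shorter windows, take a family of densities $a=(a_u)$ and define the posterior

$$
\Pi_a(du\mid x_{0:k})\ \propto\ \nu(u)\,a_u(x_0)\prod_{j=1}^k p_u(x_j\mid x_{j-1})\,du .
$$

The corresponding predictive density and regression are

$$
q_a(x\mid x_{0:k})=\int p_u(x\mid x_k)\,\Pi_a(du\mid x_{0:k}),\qquad
\gamma_a(x_{0:k})=\int f(u,x_k)\,\Pi_a(du\mid x_{0:k}).
$$

**Lemma 4.1 (Observed and counterfactual windows).** Let $t,T\ge k$.

1. The lagged g-formula draws $\tilde X_{t+1}$ from $q_\mu$ and uses the regression $\gamma_\mu$.
2. Under the intervention, $X_{t+1}$ given $X_{t-k:t}$ has density $q_{\mu^{t-k}}$, and the mean of $Y$ given $X_{T-k:T}$ is $\gamma_{\mu^{T-k}}$.

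*Proof.* Apply Bayes' rule. The factors $\pi(d\mid x_j)$ do not involve $u$, so they cancel. ∎

**Remark 4.1 (Source of the error).** The two parts of the lemma differ only in the factor for the oldest covariate. The simulation interprets that covariate as if it had arisen under usual care, although it arose under dose $d$. The same mistake recurs whenever the window slides.

**Remark 4.2 (The natural course check passes).** A chain that uses the true lagged conditionals of a process reproduces the law of each of its windows, by induction on time. Hence simulating under the observed dose rule returns $E(Y)$ exactly, for all $k$ and $T$. This standard diagnostic cannot reveal the errors below. By the same induction, $\theta_{k,T}(d)=\theta_T(d)$ whenever $\sigma=\mu$, even though the process is not Markov of any order.

**Theorem 4.1 (Sufficient memory).** Under Assumptions 3.1 and 3.2, for all $k,T\ge1$,

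$$
|\theta_{k,T}(d)-\theta_T(d)|\le C\sqrt T/k .
$$

All remaining proofs are in Appendix A.

### 4.2 The population that is simulated

Let $n$ be the outward normal of $\mathcal U$. Let $\rho_\tau$ be the solution of

$$
\partial_\tau\rho=2\operatorname{div}\big[I^{-1}\{\nabla\rho-\rho\,(\nabla\log\nu+b)\}\big],\qquad \rho_0=\nu, \tag{1}
$$

with the no flux condition $n^\top I^{-1}\{\nabla\rho-\rho(\nabla\log\nu+b)\}=0$ on $\partial\mathcal U$ for $\tau>0$. Each $\rho_\tau$ is a probability density. If $b=0$, then $\rho_\tau=\nu$ for all $\tau$.

Let $P_u^k$ be the law of $k+1$ consecutive covariates of a subject with frailty $u$ in equilibrium under dose $d$. Let $\bar f(u)=\int f(u,x)\sigma_u(x)\,d\lambda(x)$ be that subject's mean outcome. The true response $\theta_T(d)$ converges to $\int\bar f\nu$ as $T\to\infty$.

**Theorem 4.2 (Limit of the lagged g-formula).** Suppose Assumptions 3.1 and 3.2 hold, and fix $\kappa\in(2,5/2)$. As $k\to\infty$, uniformly over $2k\le T\le k^\kappa$,

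1. $\big\|\operatorname{Law}(\tilde X_{T-k:T})-\int P_u^k\,\rho_{T/k^2}(u)\,du\big\|_{TV}\to0$;
2. $\theta_{k,T}(d)-\int \bar f(u)\,\rho_{T/k^2}(u)\,du\to0$.

The distorted population depends on the model only through $\nu$, $I$ and $b$.

*Proof sketch.* Misreading the oldest covariate shifts the posterior mean by about $I^{-1}b/k$ on average. Each new observation remains in the window for $k$ periods and influences its successors. Its lasting effect on the apparent frailty is $2I^{-1}/k$ times its score. This suggests an extra drift $2I^{-1}b/k^2$ and a variance $4I^{-1}/k^2$ per period, as in (1).

The window has growing dimension, and in general it has no sufficient statistic of fixed dimension. We therefore approximate its whole law. We multiply the true joint law of the frailty and the window by $\rho_\tau/\nu$ plus a triangularly weighted sum of reverse time scores. The gradient of this multiplier cancels the average misreading. Sliding the window turns the triangular weights into constant weights, and an integration by parts in $u$ then produces (1).

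### 4.3 The paradox and its threshold

Call the feedback *degenerate* if $\operatorname{div}(\nu I^{-1}b)=0$ in $\mathcal U$ and $n^\top I^{-1}b=0$ on $\partial\mathcal U$. For a scalar frailty, this means exactly that $b\equiv0$.

**Corollary 4.1 (Square root law).** Suppose Assumptions 3.1 and 3.2 hold, and let $(T_k)$ be any sequence of horizons. If the feedback is not degenerate, then

$$
\max_{T\le T_k}|\theta_{k,T}(d)-\theta_T(d)|\to0\ \text{ for every null outcome}
\quad\Longleftrightarrow\quad k/\sqrt{T_k}\to\infty .
$$

If the feedback is degenerate, the maximum tends to zero for every outcome whenever $T_k\le k^\kappa$.

**Corollary 4.2 (Size and sign of the spurious effect).** Suppose in addition that $r=1$ and that the outcome is null, so that $\theta_T(d)=E(Y)$. Let $k\to\infty$ with $T\le k^\kappa$ and $T/k^2\to\tau\in(0,\infty]$.

1. If $\tau=\infty$ and $B$ is an antiderivative of $b$, then
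$$
\theta_{k,T}(d)\to\frac{E\{f(U)e^{B(U)}\}}{E\{e^{B(U)}\}} . \tag{2}
$$
2. If $b>0$ and $f$ is nondecreasing and nonconstant, then $\lim\theta_{k,T}(d)>E(Y)$. If $b<0$, the inequality is reversed.

The limit (2) involves neither $k$ nor $I$. Further lags, or more informative transitions, change when the error appears but not its eventual size.

**Remark 4.3 (False rejection).** For fixed $(k,T)$, a consistent estimator of the lagged g-formula converges to $\theta_{k,T}$. When that curve is not flat, a consistent test of its flatness rejects with probability tending to one, although no subject is affected by treatment. This is the conclusion of Robins and Wasserman, reached without a parametric model.

## 5 A repair with logarithmic memory

By Lemma 4.1, the simulation needs a window whose oldest covariate has already experienced the intervention. A short g-formula can supply one. The required operation is a sequential integral over the earliest covariates, of the kind that Singh, Xu and Gretton (2021) represent by kernel embeddings.

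**Algorithm 5.1 (G-computation with burn in).** Choose $k,m\ge0$ with $k+m<T$.

1. Fit the regressions of Definition 4.1 with $k+m$ lags.
2. Simulate $\tilde X_{0:k+m+1}$ under dose $d$. Evaluate the fitted outcome regression at $\tilde X_{0:k+m}$.
3. On the simulated data, fit the law of $\tilde X_{k+m+1}$ and the mean of that fitted outcome, given $\tilde X_{m:k+m}$ only.
4. Continue from time $k+m$ to time $T$ with these new $k$ lag regressions, and average the predicted outcome.

Let $\theta^{(m)}_{k,T}(d)$ denote the population value of the output.

**Theorem 5.1 (Logarithmic memory suffices).** Under Assumption 3.1 and parts 1–3 of Assumption 3.2, there is $c\in(0,1)$ such that, for all $k,m\ge0$ and $T>k+m$,

$$
|\theta^{(m)}_{k,T}(d)-\theta_T(d)|\le C\sqrt T\,(1-c)^m .
$$

The same bound holds in total variation for the law of each simulated window of $k+1$ covariates.

A sufficiently large multiple of $\log T$ lags therefore suffices, whereas the sliding window needs more than $\sqrt T$. If only the final mean is wanted, one may stop after step 2. That amounts to intervening on the last few doses, in the spirit of Hu and Wager (2023). Steps 3 and 4 retain a simulator for the entire follow up.

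## 6 Examples

### 6.1 A binary biomarker

Let $X_t\in\{0,1\}$ and $D_t\in[0,1]$, and let $U$ have a smooth positive density on a compact interval. Consider the random intercept model

$$
\operatorname{pr}(X_{t+1}=1\mid U,X_t,D_t)=\operatorname{expit}(U+\alpha X_t+\beta D_t),\qquad\beta>0 .
$$

Let $\bar x(u)$ and $\bar x_d(u)$ be the stationary probabilities that $X_t=1$ given $U=u$, under usual care and under dose $d$ respectively. Then

$$
b(u)=\frac{\bar x'(u)\{\bar x_d(u)-\bar x(u)\}}{\bar x(u)\{1-\bar x(u)\}} . \tag{3}
$$

**Proposition 6.1 (No dose rule escapes).** Take any $\alpha$, any positive dose rule $\pi$, and any null outcome with $f$ Lipschitz, nondecreasing and nonconstant. In the regime of Corollary 4.2,

$$
\lim\theta_{k,T}(0)<E(Y)<\lim\theta_{k,T}(1).
$$

This includes a trial in which every dose is randomized independently. As $\bar x_d$ approaches one, (3) gives $e^{B}\propto\bar x$, and (2) becomes $E(Y\mid X_t=1)$. For a dose that controls the biomarker almost perfectly, the g-formula thus reports the crude association between biomarker and outcome.

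### 6.2 A linear Gaussian model

The next model is unbounded, so it lies outside Assumption 3.2, but it can be solved for every $k$. Let

$$
X_{t+1}=U+\alpha X_t+\beta D_t+\epsilon_{t+1},\qquad D_t=\phi X_t+\epsilon_t',\qquad Y=U .
$$

Here $U\sim N(0,v)$, the errors are independent standard normal, and the observed chain is stationary given $U$. Assume that $0\le\alpha<1$ and that $\bar\alpha=\alpha+\beta\phi$ lies in $(-1,1)$. Put

$$
w=\frac{1+\bar\alpha}{1+\beta^2},\qquad h=\frac1v+\frac{w}{1-\bar\alpha}-\frac{w}{1-\alpha}.
$$

**Proposition 6.2 (The same error for every lag).** The true response is zero. If $\beta d>0$, then for every $k\ge0$,

$$
\lim_{T\to\infty}\theta_{k,T}(d)=
\begin{cases}\dfrac{w\beta d}{(1-\alpha)h}, & h>0,\\[2mm] +\infty, & h\le0 .\end{cases}
$$

For $h>0$, this agrees with (2), since $\nu e^B$ is then proportional to a Gaussian density with precision $h$. Divergence can occur when clinicians dose against the biomarker. One example is $\alpha=1/2$, $\beta=1$, $\phi=-1/2$ and $v\ge2$.

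## 7 Discussion

Flexible regression does not remove the g-null paradox at long horizons. When subjects differ persistently and doses move the covariates that reveal those differences, a sliding window gradually changes the simulated population. The change becomes substantial after about $k^2$ periods, and the natural course check does not detect it.

Theorem 4.2 covers horizons up to $k^\kappa$ with $\kappa<5/2$. Beyond that range, we have established the limit only in the Gaussian model. We have not treated frailties that change over time, history summaries such as running means, or the sampling error of Algorithm 5.1.

## Appendix A. Proofs

Unless stated otherwise, $E$ and the $L^N$ norms $\|\cdot\|_N$ refer to the following reference law. We draw $U\sim\nu$, and given $U=u$, we let $(X_j)_{j\in\mathbb Z}$ be the stationary chain with kernel $p_u$. Put

$$
W=X_{0:k},\qquad W'=X_{1:k+1},\qquad
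\check p_u(x\mid x')=\frac{\sigma_u(x)p_u(x'\mid x)}{\sigma_u(x')},\qquad
R(u,x)=\frac{\mu_u(x)}{\sigma_u(x)} .
$$

Thus $\check p_u$ is the reverse kernel, and $\Pi_\sigma(\cdot\mid W)$ is the law of $U$ given $W$. Write $q=q_\mu$ and $\bar p=q_\sigma$. Every predictive density is a mixture of the $p_u$, so it is bounded above and below. Whenever we use the estimator $\hat u$ below, we take $k$ large. Theorem 4.1 is trivial for bounded $k$.

### A.1 Lemmas

**Lemma A.1 (Mixing and concentration).**

1. The functions $\log\mu_u$ and $\log\sigma_u$ are bounded and smooth in $u$, with bounded derivatives. There is $c\in(0,1)$ with $p_u,\check p_u\ge c$. The densities $\mu_u^s$ are bounded above and below and Lipschitz in $u$, uniformly in $s$. Moreover $|\mu_u^s/\sigma_u-1|\le C(1-c)^s$.
2. Suppose $\psi(u,x,x')$ is bounded and has mean zero under $\sigma_up_u$ for each $u$. If $|v_j|\le1$, then $\|\sum_{j=1}^kv_j\psi(U,X_{j-1},X_j)\|_N\le C_N\|\psi\|_\infty\sqrt k$ for every $N$.
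3. There is a statistic $\hat u\in\mathcal U$, computed from $X_{\lceil k/2\rceil:k}$, such that $\delta=|U-\hat u|$ satisfies $\|\delta\|_N\le C_Nk^{-1/2}$ for every $N$.

*Proof.* (1) A kernel bounded below by $c$ contracts the $L^1(\lambda)$ norm of a signed density with integral zero by the factor $1-c$. This applies to $p_u$ and to the observed kernel, which averages $p_u(\cdot\mid x,d')$ over $\pi(d'\mid x)$. The stationary densities are therefore unique, and they are smooth in $u$ as elements of $L^1$ by the implicit function theorem. One more application of the kernel converts $L^1$ bounds into uniform bounds. The gradient of $\mu_u^s$ is a sum of bounded functions with integral zero, propagated for $0,1,\dots,s$ steps. It is therefore bounded by a geometric series.

(2) Given $U$, the Doob martingale of the sum has increments at most $C\|\psi\|_\infty$, by the same contraction. Apply Azuma's inequality.

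(3) The map $u\mapsto j_u=\sigma_up_u\in L^2(\lambda\otimes\lambda)$ is smooth and injective. Its derivative is injective, since $\int(z^\top\nabla\log j_u)^2j_u\ge z^\top I(u)z$. Compactness gives $\|j_u-j_{u'}\|\ge C^{-1}|u-u'|$.

The quotients $(j_u-j_{u'})/|u-u'|$ lie in the closed convex hull of $\{z^\top\nabla j_u:|z|=1,\ u\in\mathcal U\}$, which is compact. Bounded functions are dense in $L^2$. Hence there is a finite vector $\psi$ of bounded functions whose mean $M(u)=\int\psi j_u$ satisfies $|M(u)-M(u')|\ge C^{-1}|u-u'|$.

Let $\hat M$ be the average of $\psi$ over the transitions in $X_{\lceil k/2\rceil:k}$, and let $\hat u$ be a measurable minimizer of $|M(u)-\hat M|$. Then $\delta\le C|\hat M-M(U)|$, and part 2 applies. ∎

**Lemma A.2 (Reweighting a posterior).** Let $\Pi$ be a probability on $\mathcal U$, and let $u_0\in\mathcal U$. Let $\ell$ be Lipschitz and bounded above and below by positive constants, and put $\Pi^\ell\propto\ell\,\Pi$. If $|\varphi(u)|\le|u-u_0|^j$, then

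$$
\Big|\int\varphi\,d\Pi^\ell-\int\varphi\,d\Pi\Big|\le C\int|u-u_0|^{j+1}\,d\Pi ,
$$

where $C$ depends only on the bounds for $\ell$.

*Proof.* We have $|d\Pi^\ell/d\Pi-1|\le C(|u-u_0|+\int|u'-u_0|\,d\Pi(u'))$. Multiply by $|\varphi|$, integrate, and use Hölder's inequality. ∎

Apply the lemma with $u_0=\hat u$ and $\ell=a_u(X_0)/\sigma_u(X_0)$, where $a=\mu^s$ for any $s\ge0$. Center $p_u$ and $f$ at $\hat u$. This gives

$$
\sup_x|q_a(x\mid W)-\bar p(x\mid W)|+|\gamma_a(W)-\gamma_\sigma(W)|\le C\,E(\delta^2\mid W). \tag{4}
$$

For a random variable $\xi$ and a deterministic $y$, write $\xi\prec y$ or $\xi=O_\prec(y)$ if $\|\xi\|_N\le C_{N,\eta}k^\eta y$ for all $N\ge1$ and $\eta>0$. These constants never depend on $k$, on time indices, or on the test function $g$ below. Choose $L=\lceil C_0\log k\rceil$ such that $(1-c)^L\le k^{-10}$. Note that $L\prec1$.

**Lemma A.3 (Old covariates matter little).** For $0\le i\le L+1$ and $k\le l\le k+L$, define

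$$
p_{i,l}(x)=E\{p_U(x\mid X_l)\mid X_{i:l}\},\qquad K_i(x)=\operatorname{Cov}\{U,\,p_U(x\mid X_k)\mid X_{i:k}\}.
$$

Then

$$
\sup_x|p_{i,l}-p_{0,l}|\prec k^{-1},\qquad \sup_x|K_i|\prec k^{-1},\qquad \sup_x|K_i-K_0|\prec k^{-3/2}.
$$

*Proof.* Every conditioning set determines $\hat u$, so $E(\delta^j\mid X_{i:l})\prec k^{-j/2}$. This gives the middle bound. Adding $X_{i-1}$ to the conditioning set reweights the posterior by $\ell(u)=\check p_u(X_{i-1}\mid X_i)$. By Lemma A.2, it changes the posterior means of $U-\hat u$ and $p_U-p_{\hat u}$ by $O_\prec(k^{-1})$. It changes the posterior mean of their product by $O_\prec(k^{-3/2})$. These bounds are uniform in $x$, and the two means are themselves $O_\prec(k^{-1/2})$. Sum over at most $L+1$ additions. ∎

Let $Qg(x_{0:k})=\int g(x_{1:k},x)\,q(x\mid x_{0:k})\,d\lambda(x)$ be the transition operator of the simulated window. Fix $T$ and a measurable $g$ with $|g|\le1$. Define

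$$
g_t=Q^{T-t}g,\qquad \Delta_t=g_{t+1}(W')-g_t(W),\qquad e_t=\|\Delta_t\|_2,\qquad
\bar e_t=\sum_{0\le i<T,\ |i-t|\le L}e_i .
$$

We write $\Delta_t(x)$ for the value of $\Delta_t$ when $X_{k+1}=x$. By construction, $\int\Delta_t(x)\,q(x\mid W)\,d\lambda(x)=0$.

**Lemma A.4 (Energy and forgetting).**

1. $\sum_{t=0}^{T-1}e_t^2\le C(1+T/k^2)$.
2. For $t\le T-L$, there is a function $g_t^\circ$ with $|g_t^\circ|\le1$ such that
$$
\|g_t(W)-g_t^\circ(X_{L:k})\|_{3/2}\prec k^{-1}(e_t+\dots+e_{t+L-1}).
$$

*Proof.* (1) Since $q/\bar p$ is bounded below and $g_t=Qg_{t+1}$,

$$
C^{-1}e_t^2\le E\!\int\Delta_t^2\,q\,d\lambda
=Eg_{t+1}(W')^2-Eg_t(W)^2+E\!\int\{g_{t+1}(X_{1:k},x)^2-g_t(W)^2\}(q-\bar p)\,d\lambda .
$$

The expression in braces is at most $2|\Delta_t(x)|$ in absolute value. By (4), the last term is at most $Ce_t/k$. Absorb it into the left side at a cost of $C/k^2$, and sum over $t$. The remaining terms telescope because $W$ and $W'$ have the same law.

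(2) Set $g_t^\circ=E\{g_{t+L}(X_{L:k+L})\mid X_{L:k}\}$, and define

$$
Z=\prod_{i=0}^{L-1}\frac{q(X_{k+i+1}\mid X_{i:k+i})}{p_{0,k+i}(X_{k+i+1})},\qquad
Z^\circ=\prod_{i=0}^{L-1}\frac{p_{L,k+i}(X_{k+i+1})}{p_{0,k+i}(X_{k+i+1})} .
$$

Both products have conditional mean one given $W$. Weighting $g_{t+L}(X_{L:k+L})$ by them and conditioning on $W$ gives $g_t(W)$ and $g_t^\circ$ respectively. Therefore

$$
g_t(W)-g_t^\circ=E\big[(Z-Z^\circ)\{g_{t+L}(X_{L:k+L})-g_t(W)\}\mid W\big].
$$

By (4), stationarity and Lemma A.3, every factor in $Z$ and $Z^\circ$ is $1+O_\prec(k^{-1})$. For each $\eta>0$, all factors thus lie within $k^{\eta-1}$ of one, outside an event whose probability is smaller than every power of $k$. Both products are at most $C^L$, which is a fixed power of $k$. Hence $Z-Z^\circ\prec k^{-1}$.

By stationarity, the term in braces has $L^2$ norm at most $e_t+\dots+e_{t+L-1}$. Hölder's inequality with exponents 6 and 2 finishes the proof. ∎

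The last lemma collects standard facts about uniformly parabolic equations with smooth coefficients and a no flux condition on a smooth, bounded, connected domain (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968, Chapter IV; Amann, 1983).

**Lemma A.5 (The limit equation).** Equation (1) generates a strongly continuous semigroup on $L^1(\mathcal U)$. It preserves positivity and mass, so it is a contraction. At each positive time it maps $L^1$ boundedly into $C^j(\mathcal U)$ for every $j$, and the equation and boundary condition hold classically. As $\tau\to\infty$, $\rho_\tau$ converges in $L^1$ to the unique stationary probability density.

In particular, for each $\varepsilon>0$, all derivatives of $\rho$ in $(\tau,u)$ are bounded on $[\varepsilon,\infty)\times\mathcal U$.

### A.2 Main results

**Proof of Theorem 4.1.** There is no error if $T\le k$, so let $T>k$. Consider an oracle chain that starts from the true interventional law of $X_{0:k}$ and uses $q_{\mu^{t-k}}$ at time $t$. By Lemma 4.1 and induction, each of its windows has the true interventional law. That law has a bounded density with respect to the reference law of $W$.

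The simulated chain has the same initial law and uses $q_\mu$. By (4), the Kullback–Leibler divergence between the two transitions is at most $C\,E(\delta^4\mid W)$. Its mean under the oracle chain is at most $C/k^2$. By the chain rule and Pinsker's inequality, the two path laws are within $C\sqrt T/k$ in total variation. Finally, (4) shows that the two outcome regressions differ by at most $C/k$ in mean. ∎

**Proof of Theorem 4.2.** Fix $\varepsilon>0$. In this proof, constants may also depend on $\varepsilon$. Put

$$
G=\rho/\nu,\qquad A=I^{-1}(\nabla G-Gb).
$$

Equation (1) and its boundary condition become

$$
\partial_\tau G=2\operatorname{div}(\nu A)/\nu,\qquad n^\top A=0\ \text{ on }\partial\mathcal U. \tag{5}
$$

A subscript $t$ on $G$, $A$ or $\partial_\tau G$ means evaluation at $\tau=\varepsilon+t/k^2$. With the reverse scores $s_j(u)=\nabla\log\check p_u(X_{j-1}\mid X_j)$, define

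$$
S(u,W)=\frac2{k^2}\sum_{j=1}^k(k+1-j)\,s_j(u),\qquad H_t(u,W)=G_t(u)+A_t(u)^\top S(u,W),
$$

and let $J_t=E\{H_t(U,W)\,g_t(W)\}$. We will show that $J_t$ is nearly constant in $t$.

Given $U=u$, the score $s_j(u)$ has mean zero. Its derivative has mean $-I(u)$, because the two terms involving $\nabla^2\log\sigma_u$ cancel by stationarity. The weights in $S$ sum to $1+1/k$. Lemma A.1 therefore gives $S(U,W)\prec k^{-1/2}$ and $\nabla S(U,W)+I(U)\prec k^{-1/2}$. Since $\nabla G-IA=Gb$, it follows that

$$
H_t(U,W)=G_t(U)+O_\prec(k^{-1/2}),\qquad \nabla H_t(U,W)=G_t(U)\,b(U)+O_\prec(k^{-1/2}). \tag{6}
$$

The first two $u$-derivatives of $H_t$ are bounded. Hence (6) also holds with $\hat u$ in place of $U$.

*Step 1: the misreading cancels.* We claim that

$$
E\{H_t(U,W)\Delta_t\}\prec
\begin{cases}k^{-3/2}\,\bar e_t, & k\le t<T-L,\\ k^{-1}, & T-L\le t<T.\end{cases} \tag{7}
$$

Since $\int\Delta_t\,q\,d\lambda=0$, the left side equals $E\int\Delta_t(x)\,\Xi(x)\,d\lambda(x)$, where

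$$
\Xi=E(H_tp_U\mid W)-E(H_t\mid W)\,q
=\operatorname{Cov}(H_t,p_U\mid W)-\frac{E(H_t\mid W)}{E(R\mid W)}\operatorname{Cov}(R,p_U\mid W).
$$

Here $H_t=H_t(U,W)$, $p_U=p_U(x\mid X_k)$ and $R=R(U,X_0)$.

Expand $H_t$ and $R$ to first order around $\hat u$. In each covariance, the remainder is at most $C\,E(\delta^3\mid W)$. Now use (6) and Lemma A.3. With $K=K_{L+1}$, we obtain, uniformly in $x$,

$$
\Xi(x)=G_t(\hat u)\,\zeta(\hat u,X_0)^\top K(x)+O_\prec(k^{-3/2}),\qquad
\zeta(u,x_0)=b(u)-\nabla\log R(u,x_0).
$$

In particular $\sup_x|\Xi|\prec k^{-1}$, which proves the second case of (7).

In the first case, the remainder contributes $O_\prec(k^{-3/2}e_t)$. For the leading term, note that $\int K\,d\lambda=0$. Thus $\int\Delta_tK\,d\lambda=V+V'$, where

$$
V=\int g_{t+1}^\circ(X_{L+1:k},x)K(x)\,d\lambda(x),
$$

$$
V'=\int\{g_{t+1}(X_{1:k},x)-g_{t+1}^\circ(X_{L+1:k},x)\}K(x)\,d\lambda(x).
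$$

Lemmas A.3 and A.4, the lower bound on $\bar p$, and Hölder's inequality give

$$
\|V'\|_{4/3}\prec k^{-2}\bar e_t,\qquad \|V+V'\|_{4/3}\prec k^{-1}e_t .
$$

Consequently $\|V\|_{4/3}\prec k^{-1}\bar e_t$.

By the definition of $b$, the function $\zeta(u,\cdot)$ has mean zero under $\sigma_u$. Mixing of the reverse chain gives $|E\{\zeta(U,X_0)\mid U,X_{L+1:k}\}|\le Ck^{-10}$. Since $\zeta$ is Lipschitz in $u$,

$$
E\{\zeta(\hat u,X_0)\mid X_{L+1:k}\}\prec k^{-1/2}.
$$

Both $V$ and $\hat u$ are functions of $X_{L+1:k}$. Conditioning on these covariates and applying Hölder's inequality shows that $E\{G_t(\hat u)\zeta(\hat u,X_0)^\top V\}\prec k^{-3/2}\bar e_t$. The term with $V'$ is smaller. This proves (7).

*Step 2: sliding the window produces the equation.* The triangular weights satisfy

$$
S(u,W)-S(u,W')=\frac2{k^2}\Big\{k\,s_1(u)-\sum_{j=2}^{k+1}s_j(u)\Big\}.
$$

Given $(U,W')$, the covariate $X_0$ has density $\check p_U(\cdot\mid X_1)$. Hence $s_1(U)$ has conditional mean zero.

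The joint density of $(U,W')$ is $\nu(u)\sigma_u(x_{k+1})\prod_{j=2}^{k+1}\check p_u(x_{j-1}\mid x_j)$. Apply the divergence theorem in $u$ to its product with $A_t$. The boundary term vanishes by (5), so

$$
-E\Big\{A_t(U)^\top\sum_{j=2}^{k+1}s_j(U)\ \Big|\ W'\Big\}
=E\Big\{\tfrac12\partial_\tau G_t(U)+A_t(U)^\top\nabla\log\sigma_U(X_{k+1})\ \Big|\ W'\Big\}.
$$

Combining these facts,

$$
\begin{aligned}
E\{H_t(U,W)\,g_{t+1}(W')\}
={}&E\big[\{H_t(U,W')+k^{-2}\partial_\tau G_t(U)\}\,g_{t+1}(W')\big]\\
&+2k^{-2}E\{A_t(U)^\top\nabla\log\sigma_U(X_{k+1})\,g_{t+1}(W')\}.
\end{aligned} \tag{8}
$$

We have $G_{t+1}-G_t=k^{-2}\partial_\tau G_t+O(k^{-4})$ and $(A_{t+1}-A_t)^\top S(U,W')\prec k^{-5/2}$. By stationarity, the first term on the right of (8) is therefore $J_{t+1}+O_\prec(k^{-5/2})$.

In the second term, replace $g_{t+1}(W')$ by $g_{t+1-L}(X_{1-L:k+1-L})$. These two variables differ by at most $\bar e_t$ in $L^2$. Given $U$ and the covariates up to time $k+1-L$, the score $\nabla\log\sigma_U(X_{k+1})$ has mean $O(k^{-10})$. The second term is thus $O(k^{-2}\bar e_t+k^{-12})$.

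*Step 3: summation.* By definition, $J_t=E\{H_t(U,W)g_{t+1}(W')\}-E\{H_t(U,W)\Delta_t\}$. By Lemma A.4 and the Cauchy–Schwarz inequality,

$$
\sum_t\bar e_t\le CL\sqrt T\,(1+T/k^2)^{1/2}.
$$

Summing the bounds of Steps 1 and 2 over $k\le t<T$ gives

$$
J_T-J_k\prec k^{-3/2}\sum_t\bar e_t+Tk^{-5/2}+k^{-1}\prec k^{-1/2}(1+T/k^2). \tag{9}
$$

Hence $J_T-J_k\to0$, uniformly in $g$ and in $T\le k^\kappa$.

*Step 4: the endpoints.* The initial window $\tilde X_{0:k}$ has the true interventional law. The simulated mean of $g(\tilde X_{T-k:T})$ is therefore $E\{R(U,X_0)\,g_k(W)\}$.

Since $T\ge2k$, Lemma A.4 allows us to replace $g_k$ by $g_k^\circ$ at a cost of $O_\prec(k^{-1})$. Reverse mixing gives $E\{R(U,X_0)\mid U,X_{L:k}\}=1+O(k^{-10})$. So the simulated mean is $Eg_k(W)+O_\prec(k^{-1})$.

By (6),

$$
|J_k-Eg_k(W)|\le\|\rho_{\varepsilon+1/k}-\nu\|_{L^1}+O_\prec(k^{-1/2}),
$$

$$
J_T=\int\Big(\int g\,dP_u^k\Big)\rho_{\varepsilon+T/k^2}(u)\,du+O_\prec(k^{-1/2}).
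$$

By contraction, $\|\rho_{\varepsilon+\tau}-\rho_\tau\|_{L^1}\le\|\rho_\varepsilon-\nu\|_{L^1}$ for all $\tau$. Together with (9), these bounds show that the upper limit of the distance in part 1, maximized over $T$, is at most $2\|\rho_\varepsilon-\nu\|_{L^1}$. Letting $\varepsilon\to0$ proves part 1.

For part 2, apply the same argument with $g$ proportional to $\gamma_\mu$. By (4) and the Lipschitz property of $f$, we have $\gamma_\mu(W)-f(U,X_k)\prec k^{-1/2}$. Since $G_T$ is bounded,

$$
E\{G_T(U)\gamma_\mu(W)\}=\int\bar f\,\rho_{\varepsilon+T/k^2}+O_\prec(k^{-1/2}).
$$

Let $k\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Corollary 4.1.** Sufficiency follows from Theorem 4.1.

For necessity, suppose that $T_k\ge\tau_0k^2$ along a subsequence, for some $\tau_0>0$. If $\rho_\tau=\nu$ for all $\tau\le\tau_0$, then $\nu$ is a classical stationary solution of (1), which is precisely degeneracy. So there is $\tau\in(0,\tau_0]$ with $\rho_\tau\ne\nu$. Take the null outcome $f=\rho_\tau-\nu$ and the horizon $T=\lfloor\tau k^2\rfloor$. By Theorem 4.2, the error converges to $\int(\rho_\tau-\nu)^2>0$.

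In the degenerate case, $\rho_\tau\equiv\nu$. Use Theorem 4.1 for $T<2k$ and Theorem 4.2 for $T\ge2k$. ∎

**Proof of Corollary 4.2.** The density proportional to $\nu e^B$ has zero flux, so it is stationary. Part 1 follows from Theorem 4.2 and Lemma A.5.

For part 2, let $b>0$. When $\tau=\infty$, the claim holds because $f(U)$ and the strictly increasing function $e^{B(U)}$ have positive covariance.

For finite $\tau$, put $F(\tau,u)=\int_u^{\max\mathcal U}(\rho_\tau-\nu)$. This function is continuous. It vanishes at $\tau=0$ and at both ends of $\mathcal U$. Integrating (1) gives

$$
\partial_\tau F=2I^{-1}\big[F''-\{(\log\nu)'+b\}F'+\nu b\big].
$$

Suppose that the minimum of $F$ on $[0,\tau]\times\mathcal U$ were attained at a positive time and an interior $u$. At that point the left side would be nonpositive and the right side positive, a contradiction. Hence $F>0$ at all such points, and $\int f(\rho_\tau-\nu)=\int f'F>0$. For $b<0$, apply the argument to $-F$. ∎

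**Proof of Theorem 5.1.** Step 2 of the algorithm drops no lags, so it produces the true interventional law. The fitted outcome in that step is the interventional mean of $f(U,X_{k+m})$ given $X_{0:k+m}$. By Lemma 4.1, step 3 returns $q_{\mu^m}$ and $\gamma_{\mu^m}$.

For $s\ge m$, part 1 of Lemma A.1 gives $|\mu_u^s/\mu_u^m-1|\le C(1-c)^m$. That part does not use identifiability. Therefore

$$
|q_{\mu^s}-q_{\mu^m}|+|\gamma_{\mu^s}-\gamma_{\mu^m}|\le C(1-c)^m
$$

for every window. Compare the simulation with the oracle chain from time $k+m$ onward, as in the proof of Theorem 4.1. The divergence between the path laws is at most $CT(1-c)^{2m}$, and Pinsker's inequality gives both claims. ∎

### A.3 Examples

**Proof of Proposition 6.1.** Assumption 3.2 holds. A two state chain that moves to state one with probability $a_x$ from state $x$ has stationary mean $a_0/(a_0+1-a_1)$. This expression has positive partial derivatives in $a_0$ and $a_1$.

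Under usual care, $a_x$ is the average of $\operatorname{expit}(u+\alpha x+\beta d')$ over $\pi(d'\mid x)$. It has a positive derivative in $u$, and it lies strictly between its values under doses zero and one. Thus $\bar x'>0$ and $\bar x_0<\bar x<\bar x_1$. By (3), $b<0$ at $d=0$ and $b>0$ at $d=1$. Apply Corollary 4.2. ∎

**Proof of Proposition 6.2.** The density $\mu_u$ is normal with mean $u/(1-\bar\alpha)$ and variance $(1+\beta^2)/(1-\bar\alpha^2)$. Hence $\nabla\log\mu_u(x)=w\{x-u/(1-\bar\alpha)\}$, and the posterior $\Pi_\mu$ is Gaussian.

Let $x_t$ be the mean of $\tilde X_t$, and let $z_t=x_t-\alpha x_{t-1}-\beta d$ for $t\ge1$. Set $x_t=z_t=0$ for $t\le0$. Taking the expectation of the posterior mean gives

$$
z_{t+1}=\frac{z_t+\dots+z_{t-k+1}+w\,x_{t-k}}{k+1/v+w/(1-\bar\alpha)},\qquad x_{t+1}=\alpha x_t+\beta d+z_{t+1}.
$$

This recursion also covers $0\le t\le k$, where the simulation is exact and $z_{t+1}=0$. Since $Y=U$, we have $\theta_{k,T}(d)=z_{T+1}$.

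All coefficients are nonnegative and $\beta d>0$. By induction, both sequences are nondecreasing, and they are bounded by any nonnegative fixed point. A fixed point satisfies $x=(\beta d+z)/(1-\alpha)$ and $hz=w\beta d/(1-\alpha)$.

If $h>0$, the fixed point is unique and positive, so the sequences converge to it. If $h\le0$, there is no nonnegative fixed point. Boundedness of $z_t$ would imply boundedness of $x_t$, and hence convergence to such a point. Therefore $z_t\to\infty$. ∎
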